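\documentclass[10pt,onecolumn,draftcls]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newcommand{\Hm}{{\boldsymbol H}}
\newcommand{\Pm}{{\boldsymbol P}}
\newcommand{\Pp}{{\boldsymbol P}^{\perp}}
\newcommand{\Id}{{\boldsymbol I}}
\newcommand{\Am}{{\boldsymbol A}}
\newcommand{\Em}{{\boldsymbol E}}
\newcommand{\Gm}{{\boldsymbol \Gamma}}
\newcommand{\av}{{\boldsymbol a}}
\newcommand{\bv}{{\boldsymbol b}}
\newcommand{\cv}{{\boldsymbol c}}
\newcommand{\dv}{{\boldsymbol d}}
\newcommand{\ev}{{\boldsymbol e}}
\newcommand{\mv}{{\boldsymbol m}}
\newcommand{\pv}{{\boldsymbol p}}
\newcommand{\qv}{{\boldsymbol q}}
\newcommand{\sv}{{\boldsymbol s}}
\newcommand{\uv}{{\boldsymbol u}}
\newcommand{\vv}{{\boldsymbol v}}
\newcommand{\wv}{{\boldsymbol w}}
\newcommand{\xv}{{\boldsymbol x}}
\newcommand{\yv}{{\boldsymbol y}}
\newcommand{\zv}{{\boldsymbol z}}
\newcommand{\Qc}{\mathcal Q}
\newcommand{\Dc}{\mathcal D}
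\newcommand{\Cc}{\mathcal C}
\newcommand{\Sc}{\mathcal S}
\newcommand{\R}{\mathbb R}
\newcommand{\ip}[1]{\langle #1\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{The Exact Depth of GAP-net and ADMM-net\\ for Snapshot Compressive Imaging}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Snapshot compressive imaging (SCI) cameras encode $B$ frames in one measurement. Two unfolded decoders for SCI, GAP-net and ADMM-net, alternate a projection with stage-dependent denoisers. They differ by one multiplier, and GAP-net has been preferred because it omits it. In this paper we determine the smallest number of stages with which each network can recover a given signal set. For every set, convex or not, and every sensing matrix, this number depends only on an effective compression ratio $\beta$, which is close to $B$ for Gaussian masks and generative priors. With proximal maps of convex regularizers as denoisers, it equals $2\beta+\frac14\ln\beta+O(1)$ for GAP-net and $\sqrt\beta+(4-2\sqrt2)\beta^{1/4}+O(1)$ for ADMM-net, and scalar recursions give both numbers exactly. The multiplier therefore saves a square root in depth. For binary masks, making the denoisers independent of the mask costs at most three stages. Finally, for Gaussian masks and any Lipschitz generative model, we give mask-independent denoisers with which ADMM-net reaches the distortion of the model, up to a constant factor, in about $\frac\pi2\sqrt B$ stages.
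\end{abstract}

\begin{IEEEkeywords}
Compressive imaging, Deep unfolding, Generalized alternating projection, ADMM, Proximal denoiser, Depth separation
\end{IEEEkeywords}

\section{Introduction}
A snapshot compressive imaging (SCI) system multiplies each of $B$ video frames or spectral channels by a mask and records their sum on a 2D detector. A software decoder must then undo this $B$-fold compression. Unfolded networks do so in a small number $K$ of stages, each consisting of a cheap linear step and a denoiser. Their running time is essentially proportional to $K$.

Meng, Jalali and Yuan~\cite{MJY} introduced two such networks: GAP-net, based on generalized alternating projection, and a version of ADMM-net, which also carries a multiplier from stage to stage. They compared the two at equal depth and favored GAP-net for its cheaper stages. Asymptotic theory points the same way, since for two subspaces alternating projections converge twice as fast as ADMM~\cite{Bauschke}. An unfolded network, however, is not run to convergence, and it may change its denoiser at every stage. We therefore ask: \emph{with the best choice of denoisers, how many stages does each network need?}

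An unrestricted denoiser could do all the decoding in one stage, so a class must be fixed. We consider three classes used in the analysis of such decoders:
\begin{itemize}
\item[(a)] proximal maps of convex regularizers and, more generally, firmly nonexpansive maps, a property that can be imposed in training~\cite{Pesquet};
\item[(b)] $\Lambda$-Lipschitz maps, including nonexpansive maps ($\Lambda=1$);
\item[(c)] nearest-point maps onto a signal model, as in the analysis of~\cite{MJY}.
\end{itemize}
Class (a), for which the underlying algorithms were designed, is our main subject. Table~\ref{tab} shows the answers for class (a) and for nonexpansive maps.

\begin{table}[h]
\caption{Smallest number of stages at effective compression ratio $\beta$}
\label{tab}
\centering
\begin{tabular}{lcc}
\toprule
Denoisers & GAP-net & ADMM-net\\
\midrule
Proximal or firmly nonexpansive & $2\beta+\frac14\ln\beta+O(1)$ & $\sqrt\beta+(4-2\sqrt2)\beta^{1/4}+O(1)$\\
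Nonexpansive & $\lceil\beta\rceil$ & $\lceil\log_2(1+\sqrt\beta)\rceil$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Related work}
Recovery guarantees for SCI were obtained for compression codes in~\cite{JY,ZJ}, for generative models in~\cite{MJY} and for untrained networks in~\cite{ZCYJ}. The convergence theorems for GAP in~\cite{JY,MJY} multiply the projection step by $B$, whereas the implemented algorithms use a step of $1$ or $2$. None of these papers bounds the number of stages from below.

The closest work on the gain from the multiplier is that of Bauschke \emph{et al.}~\cite{Bauschke} on the Douglas--Rachford method, which here is equivalent to ADMM. For two lines at angle $\theta$, they show that its error oscillates like $\cos^k\theta\cos k\theta$, and they observe that it can be small long before convergence. The proof of Theorem~\ref{th:gen} uses this formula and stops after a quarter turn, as in Grover's search~\cite{Grover}. For two subspaces, a quadratic gain is also available by over-relaxing both projections~\cite{Falt}. These results concern fixed linear maps, whereas we optimize over all sequences of nonlinear denoisers for an arbitrary signal set.

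Upper bounds on the Lipschitz constants of unfolded networks appear in~\cite{Chouzenoux}. Liu \emph{et al.}~\cite{Liu} characterize the maps that weight-tied networks express at infinite depth, and note that the Lipschitz constant grows with the iteration count. We know of no earlier result that determines the depth required by either network.

Several of our tools are borrowed. We use the two-point and planar view of nonexpansive operators~\cite{RTBG,RHY}, convex interpolation~\cite{THG}, the construction of decoders by Kirszbraun's theorem~\cite{Kirszbraun,CDPW}, and the paraboloid lifting of Voronoi diagrams~\cite{ES}.

\subsection{Contributions of this work}
\begin{itemize}
\item We find the exact depth of both networks in classes (a) and (b), for every signal set and sensing matrix (Theorems~\ref{th:main} and~\ref{th:lip}). A set is no harder than its hardest pair of points, and convexity of the regularizers does not limit which sets can be stably recovered.
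\item The flexibility to the mask observed experimentally in~\cite{MJY} is nearly free. One network, at most three stages deeper, serves all binary masks with a given bound on $\beta$ (Theorem~\ref{th:flex}).
\item In the random-mask, generative-prior setting of~\cite{MJY}, we prove recovery for both networks with the true projection. The guarantee has a smaller error and needs fewer pixels than the one in~\cite{MJY} (Theorem~\ref{th:gen}).
\item The separation persists in class (c), and over-relaxation of GAP-net does not remove it (Propositions~\ref{pr:near} and~\ref{pr:step}).
\end{itemize}

\section{Forward Model of SCI}
Let $n$ be the number of pixels and $N=nB$. In video and spectral SCI, a signal $\xv^*\in\Qc\subset\R^N$ is measured as
\begin{equation}
\yv=\Hm\xv^*+\zv,\qquad \Hm=[{\boldsymbol D}_1,\dots,{\boldsymbol D}_B],
\end{equation}
where $\zv$ is noise and the diagonal matrix ${\boldsymbol D}_b$ holds the $b$-th mask. Let $\Hm^\dagger$ be the pseudo-inverse of $\Hm$, and put $\Pm=\Hm^\dagger\Hm$ and $\Pp=\Id-\Pm$. We write $\xv_i\in\R^B$ for the $B$ values of $\xv$ at pixel $i$. With coordinates grouped by pixel, $\Pm$ is block diagonal with blocks $\Pm_i=\dv_i\dv_i^\top$. Here $\dv_i$ is the normalized vector of mask values at pixel $i$, or zero if these all vanish. Norms are Euclidean unless marked otherwise.

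Define the \emph{effective compression ratio}
\begin{equation}
\beta=\beta(\Qc,\Hm)=\sup_{\xv\ne\xv'\in\Qc}\frac{\|\xv-\xv'\|^2}{\|\Pm(\xv-\xv')\|^2}.
\end{equation}
It is finite exactly when $\Qc$ has a Lipschitz decoder. If $\beta=1$, one stage suffices, so we assume $1<\beta<\infty$.

\section{GAP-net and ADMM-net}
Let $\Dc_k$ be the $k$-th denoiser, with input $\sv^{(k)}$ and output $\vv^{(k)}=\Dc_k(\sv^{(k)})$. Both networks start from $\vv^{(0)}=\boldsymbol0$ and return $\vv^{(K)}$. GAP-net sets
\begin{equation}\label{eq:gap}
\sv^{(k+1)}=\vv^{(k)}+\Hm^\dagger(\yv-\Hm\vv^{(k)}).
\end{equation}
ADMM-net starts with $\uv^{(0)}=\boldsymbol0$ and sets
\begin{align*}
\xv^{(k+1)}&=\arg\min_{\xv}\ \|\yv-\Hm\xv\|^2+\gamma\|\xv-\vv^{(k)}-\uv^{(k)}\|^2,\\
\sv^{(k+1)}&=\xv^{(k+1)}-\uv^{(k)},\qquad \uv^{(k+1)}=\uv^{(k)}-(\xv^{(k+1)}-\vv^{(k+1)}).
\end{align*}
Thus $\uv^{(k)}=\vv^{(k)}-\sv^{(k)}$, with $\sv^{(0)}=\boldsymbol0$. Put $\Gm=\Hm^\top(\Hm\Hm^\top+\gamma\Id)^{-1}\Hm$, so that $0\preceq\Gm\preceq\Pm$. For $\zv=\boldsymbol0$ the update reads
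\begin{equation}\label{eq:admm}
\sv^{(k+1)}=\Gm\xv^*+\wv^{(k)},\qquad \wv^{(k)}=\vv^{(k)}+\Gm(\sv^{(k)}-2\vv^{(k)}).
\end{equation}
Our lower bounds hold for every $\gamma$. Otherwise, ADMM-net means the limit $\gamma\downarrow0$, in which $\Gm=\Pm$ and
\begin{equation}\label{eq:admm0}
\sv^{(k+1)}=\Pm\xv^*+\Pp\vv^{(k)}+\Pm(\sv^{(k)}-\vv^{(k)}).
\end{equation}
The two networks then use the same projection and differ only in the multiplier. Only the single frame $\Hm\uv^{(k)}$ has to be stored, and up to indexing \eqref{eq:admm0} is the accelerated GAP update of~\cite{Liao,Yuan}. In \eqref{eq:gap} and in this limit, the initialization $\vv^{(0)}=\Hm^\top\yv$ of~\cite{MJY} gives the same iterates as ours.

A denoiser is \emph{proximal} if $\Dc(\sv)=\arg\min_\vv\frac12\|\vv-\sv\|^2+\Omega(\vv)$ for a proper closed convex function $\Omega$. Then $\Dc(\sv)=\vv$ if and only if $\sv-\vv\in\partial\Omega(\vv)$. Such a map is \emph{firmly nonexpansive}: any input difference $\Delta\sv$ and the corresponding output difference $\Delta\vv$ satisfy
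\begin{equation}\label{eq:firm}
\|\Delta\vv\|^2\le\ip{\Delta\vv,\Delta\sv},\quad\text{or equivalently}\quad\|2\Delta\vv-\Delta\sv\|\le\|\Delta\sv\|.
\end{equation}
A network \emph{recovers} $\Qc$ if $\vv^{(K)}=\xv^*$ for every $\xv^*\in\Qc$ when $\zv=\boldsymbol0$.

\section{Theoretical Analysis}
All proofs are given in Section~\ref{sec:proofs}.

\subsection{Exact depth}
Here $\Qc$ and $\Hm$ are arbitrary, and the denoisers may depend on both. Put $\omega_\beta=\arccos\beta^{-1/2}$. Starting from $\lambda_0=0$ and $r_0\equiv0$, define for $\omega\in[0,\pi/2]$
\begin{equation}\label{eq:rec}
\lambda_k=\frac{\lambda_{k-1}+\sqrt{1+\lambda_{k-1}^2}}2,\qquad
r_k(\omega)=\cos\omega+\max_{0\le\phi\le\pi/2}r_{k-1}(\phi)\cos(\omega-\phi).
\end{equation}

\begin{theorem}\label{th:main}
There is a $K$-stage network with proximal denoisers that recovers $\Qc$ if and only if
\[
\beta\le1+\lambda_{K-1}^2\quad\text{(GAP-net)},\qquad\qquad \sqrt\beta\le r_K(\omega_\beta)\quad\text{(ADMM-net)}.
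\]
The same criteria hold for firmly nonexpansive denoisers. The smallest such $K$ are
\[
K_{\rm GAP}(\beta)=2\beta+\tfrac14\ln\beta+O(1),\qquad K_{\rm ADMM}(\beta)=\sqrt\beta+(4-2\sqrt2)\beta^{1/4}+O(1),
\]
with absolute implied constants.
\end{theorem}

The simulations in~\cite{MJY} use $B=8$ and $B=28$. At $\beta=8$ and $\beta=28$, GAP-net needs $17$ and $57$ stages, while $5$ and $8$ suffice for ADMM-net.\footnote{To check the last two numbers, use the angles $\omega_k=(3/4)^{K-k}\omega_\beta$ in \eqref{eq:ell} below.}

The theorem also describes expressive power. Let $\Phi$ be any decoder with $\Hm\Phi(\yv)=\yv$, and let $\Qc$ be its range. Then $\sqrt\beta$ is the Lipschitz constant of $\Hm^\dagger\yv\mapsto\Phi(\yv)$. So $K$ proximal stages compute exactly those consistent decoders whose Lipschitz constant is at most a threshold. The threshold is asymptotic to $\sqrt{K/2}$ for GAP-net and to $K$ for ADMM-net.

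\begin{theorem}\label{th:lip}
Let $\Lambda\ge1$. There is a $K$-stage network with $\Lambda$-Lipschitz denoisers that recovers $\Qc$ if and only if
\[
\beta\le\sum_{k=1}^K\Lambda^{2k}\quad\text{(GAP-net)},\qquad\qquad\sqrt\beta\le(1+\Lambda)^K-1\quad\text{(ADMM-net)}.
\]
\end{theorem}

At $\Lambda=1$ the separation is exponential. The optimal ADMM-net then flips the sign of its input, however, so class (a) is the fairer comparison. For fixed $\Lambda>1$ both depths are logarithmic in $\beta$. There is thus no conflict with the similar accuracy of the two networks in~\cite{MJY}, where the denoisers are unconstrained.

\subsection{Flexibility to mask modulation}
\begin{theorem}\label{th:flex}
Let $\Qc\subset[-\rho/2,\rho/2]^N$, let $\mathcal A\subset\R$ be finite, and let $\beta>1$. Let $\mathcal H$ be the set of all SCI matrices with mask values in $\mathcal A$ and $\beta(\Qc,\Hm)\le\beta$. There is a GAP-net with $K_{\rm GAP}(\beta)+1$ stages whose proximal denoisers do not depend on $\Hm$ and which recovers $\Qc$ for every $\Hm\in\mathcal H$. There is such an ADMM-net with $K_{\rm ADMM}(\beta)+3$ stages.
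\end{theorem}

The mechanism is simplest for $0/1$ masks, where $\Pm\boldsymbol1$ is the mask itself. A constant offset in one denoiser's output then shows the mask to the next denoiser. The size of the offset does not grow with $n$.

\subsection{Random masks and generative priors}
As in~\cite{MJY}, let $\Qc\subset[-\rho/2,\rho/2]^N$, and let $g:[-1,1]^\eta\to[-\rho/2,\rho/2]^N$ be $L$-Lipschitz. Assume that every point of $\Qc$ is within $\delta\sqrt N$ of the range of $g$. Fix a maximal $\delta\sqrt N$-separated subset $\Cc$ of that range, and define the convex function
\begin{equation}\label{eq:Omega}
\Omega(\vv)=\min\Big\{\tfrac12\sum_{\cv\in\Cc}\pi_\cv\|\cv\|^2:\ \pi_\cv\ge0,\ \sum_{\cv}\pi_\cv=1,\ \sum_\cv\pi_\cv\cv=\vv\Big\},
\end{equation}
which is $+\infty$ outside the convex hull of $\Cc$.

\begin{theorem}\label{th:gen}
There are absolute constants $C,c>0$ with the following property. Let $B\ge2$, let the mask values be i.i.d.\ $\mathcal N(0,1)$ or i.i.d.\ uniform signs, and let $\nu\in(0,\frac12]$. Assume that
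\begin{equation}\label{eq:n}
n\ge\frac{C\rho^2}{\nu^2\delta^2}\,\eta\ln\Big(1+\frac{2L\sqrt\eta}{\delta\sqrt N}\Big).
\end{equation}
There are mask-independent denoisers, each the proximal map of a rescaling of $\Omega$, such that for each $\xv^*\in\Qc$ the following hold with probability at least $1-4e^{-c\nu^2n\delta^2/\rho^2}$. Here $\zv$ is arbitrary and $\zeta=\|\Hm^\dagger\zv\|/\sqrt n$.
\begin{itemize}
\item[(i)] If $|\Cc|\ge2$, then $B/(1+\nu)\le\beta(\Cc,\Hm)\le B/(1-\nu)$.
\item[(ii)] ADMM-net with $K=\lceil\frac\pi2\sqrt{B/(1-\nu)}\rceil$ stages satisfies
\[
\tfrac1{\sqrt N}\|\vv^{(K)}-\xv^*\|\le9\delta+3\zeta.
\]
\item[(iii)] For every $K$, GAP-net satisfies
\[
\tfrac1{\sqrt N}\|\vv^{(K)}-\xv^*\|\le\tfrac\rho2e^{-(1-\nu)K/B}+2\delta+\sqrt{K/B}\,(3\delta+\zeta).
\]
\end{itemize}
Conversely, fix any two signals $\xv,\xv'$, let $\zv=\boldsymbol0$, and let the denoisers depend on the mask. For one of the two signals, the expected error is at least $\frac12(1-\sqrt{K/B})\|\xv-\xv'\|$ for GAP-net with nonexpansive denoisers. For ADMM-net with firmly nonexpansive denoisers, the corresponding bound is $\frac12(1-K/\sqrt B)\|\xv-\xv'\|$.
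\end{theorem}

For comparison, \cite[Theorem 1]{MJY} requires $n$ of order $B^2(\rho/\delta)^4\eta\log(1/\delta)$, has an error term $2B\delta$, and is proved with the step multiplied by $B$.

\subsection{Nearest-point denoisers and step sizes}
The next result makes no continuity assumption on the denoisers of GAP-net.

\begin{proposition}\label{pr:near}
Let $\zv=\boldsymbol0$ and $B\ge2$.
\begin{itemize}
\item[(i)] Let $\Dc_k$ return a nearest point of a closed set $\Sc_k$, where $\boldsymbol0\in\Sc_1\subset\Sc_2\subset\cdots$. Then GAP-net satisfies
\[
\|\vv^{(K)}-\xv^*\|\ge\|\xv^*\|-(1+\sqrt K)\|\Pm\xv^*\|.
\]
\item[(ii)] Let every $\Dc_k$ be the projection onto one compact convex set $\Sc$ containing $\boldsymbol0$ and $\xv^*$. Then ADMM-net with $K=\lfloor\pi/(2\arcsin B^{-1/2})\rfloor$ stages satisfies
\[
\|\vv^{(K)}-\xv^*\|\le\frac{\|\xv^*\|}{\sqrt B}+2\sqrt\Xi,\qquad\Xi=\max_{\vv\in\Sc}|\ip{(B\Pm-\Id)\xv^*,\vv}|.
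\]
\end{itemize}
\end{proposition}

Take the masks of Theorem~\ref{th:gen} and $\Sc={\rm conv}(\Cc\cup\{\boldsymbol0\})$. Then ${\rm E}\|\Pm\xv^*\|^2=\|\xv^*\|^2/B$. For $0<\varepsilon\le1$, the bound \eqref{eq:bern} below gives $\Xi\le\varepsilon\rho^2N$ except with probability $2|\Cc|e^{-c_0\varepsilon^2n}$. So even with one fixed projection shared by both networks, ADMM-net is accurate after $\frac\pi2\sqrt B$ stages when $B$ and $n$ are large, while GAP-net needs order $B$.

\begin{proposition}\label{pr:step}
Replace $\Hm^\dagger$ by $\mu\Hm^\dagger$ in \eqref{eq:gap}. If $0<\mu\le2$, a GAP-net with firmly nonexpansive denoisers that recovers $\Qc$ has $K\ge2\beta/\mu-2$. If $\mu=\beta$, one proximal stage suffices.
\end{proposition}

The linear step is nonexpansive precisely when $\mu\le2$. Our lower bounds are thus statements about networks without an amplifying step. In particular, the factor $B$ in the proofs of~\cite{JY,MJY} is more than a normalization.

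\section{Proofs of the Main Results}\label{sec:proofs}

\subsection{Necessity in Theorems~\ref{th:main} and~\ref{th:lip}}
Run a network on the noiseless measurements of two vectors $\xv,\xv'\in\R^N$, and let $\Delta$ denote the difference between the two runs. For $\ev\neq\boldsymbol0$, define $\angle\ev\in[0,\pi/2]$ by $\|\Pm\ev\|=\|\ev\|\cos\angle\ev$, and put $\angle\boldsymbol0=0$. Applying the Cauchy--Schwarz inequality separately to the $\Pm$ and $\Pp$ components gives
\begin{equation}\label{eq:angle}
\ip{\ev,\ev'}\le\|\ev\|\,\|\ev'\|\cos(\angle\ev-\angle\ev').
\end{equation}

\begin{lemma}\label{le:two}
Let $p=\|\Pm\Delta\xv\|$. With $\Lambda$-Lipschitz denoisers,
\[
\|\Delta\vv^{(k)}\|^2\le p^2\sum_{j=1}^k\Lambda^{2j}\ \ \text{(GAP-net)},\qquad\|\Delta\vv^{(k)}\|\le p\big((1+\Lambda)^k-1\big)\ \ \text{(ADMM-net)}.
\]
With firmly nonexpansive denoisers,
\[
\|\Pp\Delta\vv^{(k)}\|\le p\lambda_k\ \ \text{(GAP-net)},\qquad\|\Delta\vv^{(k)}\|\le p\,r_k(\angle\Delta\vv^{(k)})\le pk\ \ \text{(ADMM-net)}.
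\]
\end{lemma}

\begin{proof}
We use induction on $k$. In GAP-net, $\Delta\sv^{(k)}=\Pm\Delta\xv+\Pp\Delta\vv^{(k-1)}$ is an orthogonal sum. In the Lipschitz case this gives $\|\Delta\vv^{(k)}\|^2\le\Lambda^2(p^2+\|\Delta\vv^{(k-1)}\|^2)$. In the firmly nonexpansive case, \eqref{eq:firm} gives
\[
2\|\Pp\Delta\vv^{(k)}\|\le\|\Pp\Delta\sv^{(k)}\|+\|\Delta\sv^{(k)}\|\le p\lambda_{k-1}+p\sqrt{1+\lambda_{k-1}^2}.
\]

In ADMM-net, \eqref{eq:admm} gives $2\wv^{(k)}-\sv^{(k)}=(\Id-2\Gm)(2\vv^{(k)}-\sv^{(k)})$. Since $\|\Id-2\Gm\|\le1$,
\begin{equation}\label{eq:reflect}
\|2\Delta\wv^{(k)}-\Delta\sv^{(k)}\|\le\|2\Delta\vv^{(k)}-\Delta\sv^{(k)}\|.
\end{equation}
In the Lipschitz case, $\|\Delta\wv^{(k)}\|\le(1+\Lambda)\|\Delta\sv^{(k)}\|$ follows. Hence $\|\Delta\sv^{(k+1)}\|\le p+(1+\Lambda)\|\Delta\sv^{(k)}\|$, and $\Lambda\|\Delta\sv^{(k)}\|\le p((1+\Lambda)^k-1)$.

In the firmly nonexpansive case, we prove the stated bound for both $\ev=\Delta\vv^{(k)}$ and $\ev=\Delta\wv^{(k)}$. By \eqref{eq:firm} and \eqref{eq:reflect}, both satisfy $\|\ev\|^2\le\ip{\ev,\Delta\sv^{(k)}}$. Let $\omega=\angle\ev$ and $\phi=\angle\Delta\wv^{(k-1)}$. The vector $\Gm\Delta\xv$ lies in the range of $\Pm$ and has norm at most $p$. So by \eqref{eq:angle},
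\[
\|\ev\|^2\le\ip{\ev,\Gm\Delta\xv+\Delta\wv^{(k-1)}}\le p\|\ev\|\big(\cos\omega+r_{k-1}(\phi)\cos(\omega-\phi)\big)\le p\|\ev\|\,r_k(\omega).
\]
Finally, $r_k\le k$ is immediate from \eqref{eq:rec}.
\end{proof}

Suppose that the network recovers $\Qc$. Take $\xv\ne\xv'$ in $\Qc$ and put $\beta'=\|\Delta\xv\|^2/p^2$. Then $\Delta\vv^{(K)}=\Delta\xv$, whose angle is $\omega_{\beta'}$. Three of the four criteria, with $\beta'$ in place of $\beta$, follow directly from Lemma~\ref{le:two}. For GAP-net with firmly nonexpansive denoisers, apply \eqref{eq:firm} at the last stage:
\[
\beta'p^2\le\ip{\Delta\xv,\Delta\sv^{(K)}}\le p^2\big(1+\lambda_{K-1}\sqrt{\beta'-1}\big).
\]
This gives $\beta'\le1+\lambda_{K-1}^2$. Now let $\beta'\to\beta$ and use the continuity of $r_K$. \qed

\subsection{Sufficiency in Theorems~\ref{th:main} and~\ref{th:lip}}\label{sec:suff}
We make every iterate a linear image of the signal. Let $\tau=\sqrt{\beta-1}$, and write
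\[
[\xi,\chi]=\xi\Pm+(\chi/\tau)\Pp,\qquad\text{so that}\quad[1,0]=\Pm,\quad[1,\tau]=\Id.
\]
Call a move $[\xi,\chi]\to[\xi',\chi']$ \emph{admissible} if
\begin{equation}\label{eq:adm}
\xi'(\xi-\xi')\ge0\qquad\text{and}\qquad\xi'(\xi-\xi')+\chi'(\chi-\chi')\ge0.
\end{equation}

We use convex interpolation in the following form. Suppose that a family of triples $(\vv_j,\qv_j,f_j)\in\R^N\times\R^N\times\R$ satisfies
\begin{equation}\label{eq:interp}
f_l-f_j-\ip{\qv_j,\vv_l-\vv_j}\ge0\qquad\text{for all }j,l.
\end{equation}
The closed convex function $\vv\mapsto\sup_j\{f_j+\ip{\qv_j,\vv-\vv_j}\}$ then takes the value $f_j$ at $\vv_j$ and has $\qv_j$ as a subgradient there. So its proximal map sends $\vv_j+\qv_j$ to $\vv_j$ for every $j$.

\begin{lemma}\label{le:move}
For an admissible move, some proximal map sends $[\xi,\chi]\xv$ to $[\xi',\chi']\xv$ for all $\xv\in\Qc$. If instead $\xi'^2\le\Lambda^2\xi^2$ and $\xi'^2+\chi'^2\le\Lambda^2(\xi^2+\chi^2)$, some $\Lambda$-Lipschitz map does so.
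\end{lemma}

\begin{proof}
Let $\Am=[\xi',\chi']$ and $\Em=[\xi-\xi',\chi-\chi']$. For $\xv\ne\tilde\xv$ in $\Qc$ and $\ev=\tilde\xv-\xv$, write $\|\Pp\ev\|^2=\vartheta\tau^2\|\Pm\ev\|^2$. By the definition of $\beta$, $\vartheta\in[0,1]$. Then
\begin{equation}\label{eq:pos}
\ip{\Am\ev,\Em\ev}=\|\Pm\ev\|^2\big(\xi'(\xi-\xi')+\vartheta\chi'(\chi-\chi')\big)\ge0,
\end{equation}
because the bracket is affine in $\vartheta$ and nonnegative at $0$ and $1$. Consider the triples $(\Am\xv,\Em\xv,\frac12\ip{\Am\xv,\Em\xv})$ for $\xv\in\Qc$. Since $\Am$ and $\Em$ are symmetric and commute, the left side of \eqref{eq:interp} is $\frac12\ip{\Am\ev,\Em\ev}\ge0$. This proves the first claim.

Under the second hypothesis, the same argument in $\vartheta$ gives $\|\Am\ev\|\le\Lambda\|[\xi,\chi]\ev\|$. The required map is therefore well defined and $\Lambda$-Lipschitz on $[\xi,\chi]\Qc$. By Kirszbraun's theorem~\cite{Kirszbraun}, a $\Lambda$-Lipschitz map from a subset of $\R^N$ to $\R^N$ extends to $\R^N$ with the same constant.
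\end{proof}

Both networks have $\sv^{(1)}=[1,0]\xv^*$. After a move $[\xi,\chi]\to[\xi',\chi']$, equations \eqref{eq:gap} and \eqref{eq:admm0} show that the next input is
\begin{equation}\label{eq:next}
[1,\chi']\xv^*\quad\text{(GAP-net)},\qquad\qquad[1+\xi-\xi',\chi']\xv^*\quad\text{(ADMM-net)}.
\end{equation}
It remains to choose the moves.

\emph{Proximal GAP-net.} For $k<K$, use $[1,\lambda_{k-1}]\to[\frac12,\lambda_k]$. This is admissible because $\lambda_k(\lambda_k-\lambda_{k-1})=\frac14$. The last move $[1,\lambda_{K-1}]\to[1,\tau]$ is admissible because $\tau\le\lambda_{K-1}$.

\emph{Proximal ADMM-net.} Unrolling \eqref{eq:rec} shows that $r_K(\omega)$ is the maximum of $\ell_K$ over angles $\omega_k\in[0,\pi/2]$ with $\omega_K=\omega$, where
\begin{equation}\label{eq:ell}
\ell_0=0,\qquad\ell_k=\cos\omega_k+\ell_{k-1}\cos(\omega_k-\omega_{k-1}).
\end{equation}
Replacing $\omega_k$ by $\min_{j\ge k}\omega_j$ increases no angle and no increment $|\omega_k-\omega_{k-1}|$. Hence some maximizing sequence is nondecreasing. Take one with $\omega_K=\omega_\beta$, so that $\ell_K\ge\sqrt\beta$, and put $(\xi_k,\chi_k)=\ell_k(\cos\omega_k,\sin\omega_k)$. Consider the moves
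\begin{equation}\label{eq:moves}
[1+\xi_{k-1},\chi_{k-1}]\to[1+\xi_{k-1}-\xi_k,\chi_k],\qquad1\le k\le K.
\end{equation}
By \eqref{eq:next}, each move produces the input of the next. The first condition in \eqref{eq:adm} holds because
\[
0\le\xi_k\le(1+\ell_{k-1})\cos\omega_k\le1+\xi_{k-1}.
\]
The second holds with equality, because \eqref{eq:ell} gives $\xi_k(1+\xi_{k-1})+\chi_k\chi_{k-1}=\ell_k^2=\xi_k^2+\chi_k^2$.

Use \eqref{eq:moves} for $k<K$, and finish with $[1+\xi_{K-1},\chi_{K-1}]\to[1,\tau]$. This last move is admissible, since $\xi_{K-1}\ge0$ and
\[
\xi_{K-1}+\tau(\chi_{K-1}-\tau)=\sqrt\beta\,\ell_K-\beta\ge0.
\]

\emph{Lipschitz denoisers.} For GAP-net, put $h_k=(\sum_{j=1}^k\Lambda^{2j})^{1/2}$, so that $h_k^2=\Lambda^2(1+h_{k-1}^2)$. Use $[1,h_{k-1}]\to[0,h_k]$ for $k<K$, and then $[1,h_{K-1}]\to[1,\tau]$. For ADMM-net, take $\Dc_k=-\Lambda\Id$ for $k<K$. By \eqref{eq:next}, $\sv^{(K)}=[((1+\Lambda)^K-1)/\Lambda,0]\xv^*$, and we move from there to $[1,\tau]$. The second part of Lemma~\ref{le:move} applies in each case. This completes the proof of Theorem~\ref{th:lip} and of the criteria in Theorem~\ref{th:main}. \qed

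\subsection{The asymptotics in Theorem~\ref{th:main}}
Squaring $\lambda_{k-1}=\lambda_k-1/(4\lambda_k)$ and summing gives
\[
\lambda_k^2=\frac k2-\sum_{j=1}^k\frac1{16\lambda_j^2}.
\]
Since $\lambda_j\ge\frac12$, this shows $\lambda_k^2\ge k/4$. Substituting back gives $\lambda_k^2=k/2-O(\ln 2k)$, and substituting again gives $\lambda_k^2=k/2-\frac18\ln k+O(1)$. The formula for $K_{\rm GAP}$ follows.

\begin{lemma}\label{le:r}
Let $J(\omega)=1-\cos(\omega/2)$. For $K\ge4$ and $\omega\in[0,\pi/2]$,
\[
K-4(\sqrt K+2)J(\omega)\le r_K(\omega)\le K-4(\sqrt K-2)J(\omega).
\]
\end{lemma}

\begin{proof}
For the lower bound, let $h=K^{-1/2}\le\frac12$ and $\omega_K=\omega$. Define $\omega_{k-1}=\omega_k-2hp_k$, where $p_k=\sin(\omega_k/2)$. Then $\omega_{k-1}\ge(1-h)\omega_k$, so $p_{k-1}\ge(1-h)p_k$ by concavity of the sine. Since $\ell_{k-1}\le K$, \eqref{eq:ell} gives
\[
\ell_k\ge1-2p_k^2+\ell_{k-1}(1-2h^2p_k^2)\ge\ell_{k-1}+1-4p_k^2.
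\]
Integrating $J'(\omega)=\frac12\sin(\omega/2)$ gives $J(\omega_k)-J(\omega_{k-1})\ge hp_kp_{k-1}\ge h(1-h)p_k^2$. Therefore
\[
\sum_{k=1}^Kp_k^2\le\frac{J(\omega)}{h(1-h)}\le(\sqrt K+2)J(\omega),
\]
which proves the lower bound.

For the upper bound, let $a_k=4(\sqrt k-2)$. We show $r_k\le k-a_kJ$ by induction, the case $k=4$ being $r_4\le4$. Given $\omega$ and $\phi$, put $p=\sin(\omega/2)$ and $q=\sin(|\omega-\phi|/2)$. We have
\[
J(\omega)-J(\phi)\le pq,\qquad J(\omega)\le p^2,\qquad J(\phi)\le0.3,\qquad a_{k+1}-a_k\le2/\sqrt k.
\]
The first inequality is trivial for $\phi\ge\omega$, and otherwise follows by expanding $\cos(\frac\omega2-\frac{\omega-\phi}2)$. Hence
\begin{align*}
\cos\omega+r_k(\phi)\cos(\omega-\phi)&\le1-2p^2+(k-a_kJ(\phi))(1-2q^2)\\
&\le k+1-a_{k+1}J(\omega)+a_kpq-2\Big(1-\frac1{\sqrt k}\Big)p^2-2(k-1.2\sqrt k)q^2.
\end{align*}
By the AM--GM inequality, the last two terms subtract at least
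\[
4pq\sqrt{(\sqrt k-1)(\sqrt k-1.2)}\ge a_kpq.
\]
Maximizing over $\phi$ completes the induction.
\end{proof}

Since $J(\omega_\beta)=1-2^{-1/2}+O(\beta^{-1/2})$, Lemma~\ref{le:r} gives $r_K(\omega_\beta)=K-(4-2\sqrt2)\sqrt K+O(1)$ for $4\le K\le\beta$. Solving $r_K(\omega_\beta)\ge\sqrt\beta$ for $K$ gives the formula for $K_{\rm ADMM}$. \qed

\subsection{Proof of Theorem~\ref{th:flex}}
A block $\Pm_i$ can take only finitely many values. Choose $\av_0\in\R^B$ outside the kernels of their nonzero differences; for $\mathcal A=\{0,1\}$ the all-ones vector will do. Let $\av\in\R^N$ equal $t\av_0$ at every pixel. The matrix $[\xi,\chi]$ now depends on $\Hm$, and \eqref{eq:pos} holds for every $\Hm\in\mathcal H$.

\begin{lemma}\label{le:flex}
Fix an admissible move and $\kappa,\kappa'\in\R$. For all $t$ above a threshold independent of $n$, there is one proximal map that sends
\[
[\xi,\chi]\xv+\Pm\av+\kappa\av\quad\text{to}\quad[\xi',\chi']\xv+\tfrac12\Pm\av+\kappa'\av
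\]
for all $\xv\in\Qc$ and $\Hm\in\mathcal H$.
\end{lemma}

\begin{proof}
A proximal map stays proximal when its input and output are translated, so assume $\kappa=\kappa'=0$. Let $\Am,\Em$ be as in Lemma~\ref{le:move}, and put $\mv=\frac12\Pm\av$. To each pair $(\Hm,\xv)$ assign the triple
\[
\big(\mv+\Am\xv,\ \ \mv+\Em\xv,\ \ \tfrac12\|\mv\|^2+\ip{\mv,\Am\xv}+\tfrac12\ip{\Am\xv,\Em\xv}\big).
\]
For $j=(\Hm,\xv)$ and $l=(\tilde\Hm,\tilde\xv)$, the left side of \eqref{eq:interp} equals
\[
\tfrac12\|\tilde\mv-\mv\|^2+\ip{\tilde\mv-\mv,\tilde\Am\tilde\xv-\Em\xv}+\tfrac12\ip{\tilde\Am\tilde\xv,\tilde\Em\tilde\xv}+\tfrac12\ip{\Am\xv,\Em\xv}-\ip{\Em\xv,\tilde\Am\tilde\xv}.
\]
We compare this, pixel by pixel, with $\frac12\ip{\Am\ev,\Em\ev}$, where $\ev=\tilde\xv-\xv$. Where $\tilde\Pm_i=\Pm_i$, the two contributions are equal. Elsewhere the first is at least $c_1t^2-C_1(t+1)$ and the second is at most $C_1$. Here $c_1,C_1>0$ depend only on $\mathcal A$, $\av_0$, $B$, $\rho$, $\beta$ and the move. For large $t$ the first contribution thus dominates at every pixel, and \eqref{eq:pos} gives \eqref{eq:interp}.
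\end{proof}

Take $t$ large enough for all the moves used below.

\emph{GAP-net.} Let $K=K_{\rm GAP}(\beta)$ and $\Dc_1\equiv-\av$. Then $\sv^{(2)}=[1,0]\xv^*+\Pm\av-\av$. A denoiser from Lemma~\ref{le:flex} passes the offset $\kappa'\Pp\av$ to the next input, so $\kappa=\kappa'=-1$ preserves the offset. Perform $[1,\lambda_{k-1}]\to[\frac12,\lambda_k]$ in this way for $1\le k\le K-2$. Then perform $[1,\lambda_{K-2}]\to[\frac12,\tau]$ with $\kappa'=0$; this is admissible because $0\le\tau\le\lambda_{K-1}$. Now $\sv^{(K+1)}=\xv^*$, and we let $\Dc_{K+1}$ be the identity.

\emph{ADMM-net.} Let $K=K_{\rm ADMM}(\beta)$ and $\Dc_1(\sv)=\sv-\frac12\av$. Then $\sv^{(2)}=[1,0]\xv^*+\Pm\av-\frac12\av$. By \eqref{eq:admm0}, a denoiser from Lemma~\ref{le:flex} with $\kappa=-\frac12$ passes on the offset $\kappa'(\av-2\Pm\av)$, so $\kappa'=-\frac12$ preserves it. Perform all $K$ moves \eqref{eq:moves} in this way. Then perform $[1+\xi_K,\chi_K]\to[1+\xi_K,\tau]$ with $\kappa'=0$; this is admissible because $\chi_K=\ell_K\sin\omega_\beta\ge\tau$. By \eqref{eq:next}, $\sv^{(K+3)}=\xv^*$, and we let $\Dc_{K+3}$ be the identity. \qed

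\subsection{Proof of Theorem~\ref{th:gen}}
\emph{Concentration.} The vectors $\sqrt B\dv_i$ are independent, isotropic and sub-Gaussian with an absolute constant. Fix $\ev,\ev'\in[-\rho,\rho]^N$. Then $\ip{(B\Pm-\Id)\ev,\ev'}$ is the sum of the independent centered variables
\[
B\ip{\dv_i,\ev_i}\ip{\dv_i,\ev_i'}-\ip{\ev_i,\ev_i'}.
\]
Up to an absolute constant, their sub-exponential norms are at most $\|\ev_i\|\|\ev_i'\|\le\sqrt B\rho\|\ev_i'\|\le B\rho^2$. Bernstein's inequality~\cite[Theorem 2.8.1]{Vershynin} gives, with an absolute $c_0>0$,
\begin{equation}\label{eq:bern}
\Pr\big(|\ip{(B\Pm-\Id)\ev,\ev'}|>t\big)\le2\exp\Big(-\frac{c_0}{B\rho^2}\min\Big\{\frac{t^2}{\|\ev'\|^2},\,t\Big\}\Big).
\end{equation}

Choose a preimage under $g$ of each point of $\Cc$. These are $(\delta\sqrt N/L)$-separated in a ball of radius $\sqrt\eta$, so comparing volumes gives $|\Cc|\le(1+2L\sqrt\eta/(\delta\sqrt N))^\eta$. By maximality of $\Cc$, we can fix $\cv^*\in\Cc$ with $\|\xv^*-\cv^*\|\le2\delta\sqrt N$. By \eqref{eq:bern}, \eqref{eq:n} and a union bound, with the stated probability,
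\begin{align}
|\ip{(B\Pm-\Id)\cv,\cv'-\cv}|&\le\tfrac\nu2\|\cv'-\cv\|^2\quad\text{for all }\cv,\cv'\in\Cc,\label{eq:event}\\
\|\Pm(\xv^*-\cv^*)\|^2&\le5n\delta^2.\label{eq:event2}
\end{align}
For \eqref{eq:event2} we took $\ev=\ev'=\xv^*-\cv^*$ and $t=N\delta^2$. Combining \eqref{eq:event} for $(\cv,\cv')$ and $(\cv',\cv)$ gives $\big|B\|\Pm(\cv-\cv')\|^2-\|\cv-\cv'\|^2\big|\le\nu\|\cv-\cv'\|^2$, which proves (i).

\emph{The denoisers.} Let $0<\epsilon\le(1-\nu)/B$, and put $\nu'=1-B\epsilon\ge\nu$. For $\cv\in\Cc$, let $\qv=\cv+(B\Pm-\Id)\cv/\nu'$. By \eqref{eq:event},
\[
\tfrac12\|\cv'\|^2\ge\tfrac12\|\cv\|^2+\ip{\qv,\cv'-\cv}\qquad\text{for all }\cv'\in\Cc.
\]
Averaging over $\cv'$ with the weights in \eqref{eq:Omega}, and using $\Omega(\cv)\le\frac12\|\cv\|^2$, shows that $\qv\in\partial\Omega(\cv)$. Note also that $\Pm\cv=\epsilon\cv+(\nu'/B)\qv$.

Given numbers $\sigma_k>0$, put $\alpha_0=0$ and $\alpha_k=\alpha_{k-1}+\epsilon\sigma_k$. Let $\Dc_k$ be the proximal map of $\vv\mapsto(\nu'\sigma_k\alpha_k/B)\,\Omega(\vv/\alpha_k)$, which does not depend on the mask. Then
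\begin{equation}\label{eq:act}
\Dc_k(\alpha_{k-1}\cv+\sigma_k\Pm\cv)=\Dc_k\big(\alpha_k\cv+(\nu'\sigma_k/B)\qv\big)=\alpha_k\cv.
\end{equation}

\emph{ADMM-net.} Run the network on the measurement $\Hm\cv^*$. By \eqref{eq:admm0} and \eqref{eq:act}, $\sv^{(k)}=\alpha_{k-1}\cv^*+\sigma_k\Pm\cv^*$ and $\vv^{(k)}=\alpha_k\cv^*$, provided that
\[
\sigma_1=1,\qquad\sigma_{k+1}=1-\alpha_k+(1-\epsilon)\sigma_k.
\]
With $\epsilon=\sin^2\theta$, induction and the addition formulas give
\begin{equation}\label{eq:spiral}
1-\alpha_k=\cos^k\theta\cos k\theta,\qquad\sigma_k=\cos^{k-1}\theta\,\frac{\sin k\theta}{\sin\theta}.
\end{equation}
Take $\theta=\pi/(2K)$. Then $\epsilon\le\theta^2\le(1-\nu)/B$, $\sigma_k>0$ for $k\le K$, and $\alpha_K=1$. So the output is exactly $\cv^*$.

The network sees the actual measurement only through $\Hm^\dagger\yv=\Pm(\xv^*+\Hm^\dagger\zv)$. Lemma~\ref{le:two} and \eqref{eq:event2} therefore give $\|\vv^{(K)}-\cv^*\|\le K\sqrt n(\sqrt5\delta+\zeta)$. Since $K\le3\sqrt B$ and $2+3\sqrt5<9$, (ii) follows.

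\emph{GAP-net.} Take $\epsilon=(1-\nu)/B$ and $\sigma_k=1-\alpha_{k-1}$, so that $1-\alpha_k=(1-\epsilon)^k$. On the measurement $\Hm\cv^*$, \eqref{eq:gap} and \eqref{eq:act} give the output $\alpha_K\cv^*$. By Lemma~\ref{le:two} with $\Lambda=1$, the actual output is within $\sqrt{Kn}(\sqrt5\delta+\zeta)$ of it. Since $\|\cv^*\|\le\frac\rho2\sqrt N$, (iii) follows.

\emph{Converse.} By isotropy, ${\rm E}\|\Pm\Delta\xv\|\le\|\Delta\xv\|/\sqrt B$. The two errors sum to at least $\|\Delta\xv\|-\|\Delta\vv^{(K)}\|$. By Lemma~\ref{le:two}, $\|\Delta\vv^{(K)}\|$ is at most $\sqrt K\|\Pm\Delta\xv\|$ for GAP-net and $K\|\Pm\Delta\xv\|$ for ADMM-net. Take expectations. \qed

\subsection{Proofs of the propositions}
\begin{proof}[Proof of Proposition~\ref{pr:near}]
(i) Since $\vv^{(k-1)}\in\Sc_k$, we have $\|\vv^{(k)}-\sv^{(k)}\|\le\|\vv^{(k-1)}-\sv^{(k)}\|$. By \eqref{eq:gap}, this says that
\[
\|\Pp(\vv^{(k)}-\vv^{(k-1)})\|^2+\|\Pm(\vv^{(k)}-\xv^*)\|^2\le\|\Pm(\vv^{(k-1)}-\xv^*)\|^2.
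\]
Summing over $k$ and applying Cauchy--Schwarz gives $\|\Pp\vv^{(K)}\|\le\sqrt K\|\Pm\xv^*\|$. The error is at least $\|\Pp\xv^*\|-\|\Pp\vv^{(K)}\|$, and $\|\Pp\xv^*\|\ge\|\xv^*\|-\|\Pm\xv^*\|$.

(ii) Use \eqref{eq:spiral} with $\epsilon=\sin^2\theta=1/B$, and put $\bv=(\Pm-\epsilon\Id)\xv^*$. The sequences $\bar\sv^{(k)}=\alpha_k\xv^*+\sigma_k\bv$ and $\bar\vv^{(k)}=\alpha_k\xv^*$ satisfy \eqref{eq:admm0}. For $k\le K$ we have $\sigma_k>0$ and $\alpha_k\in[0,1]$, so $\bar\vv^{(k)}\in\Sc$. Put
\[
\ev^{(k)}=\sv^{(k)}-\bar\sv^{(k)},\qquad\pv^{(k)}=\vv^{(k)}-\bar\vv^{(k)},\qquad F_k=\|\pv^{(k)}\|^2+\|\ev^{(k)}-\pv^{(k)}\|^2.
\]
Then $\ev^{(1)}=\boldsymbol0$, and \eqref{eq:admm0} gives $\|\ev^{(k+1)}\|^2\le F_k$. Projection onto a convex set satisfies $\ip{\pv^{(k)},\sv^{(k)}-\vv^{(k)}}\ge0$, so
\[
F_k=\|\ev^{(k)}\|^2-2\ip{\pv^{(k)},\sv^{(k)}-\vv^{(k)}-\sigma_k\bv}\le\|\ev^{(k)}\|^2+4\epsilon\sigma_k\Xi.
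\]
Summing gives $\|\pv^{(K)}\|^2\le4\alpha_K\Xi\le4\Xi$. Finally, $1-\alpha_K\le\cos K\theta\le\sin\theta=B^{-1/2}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:step}]
Take $\xv\ne\xv'$ in $\Qc$, and divide all differences by $\|\Pm\Delta\xv\|$. Then $\pv=\Pm\Delta\xv$ is a unit vector. Put $\beta'=\|\Delta\xv\|^2$, $\bv_k=\Pp\Delta\vv^{(k)}$ and $\ev_k=\Pm\Delta\vv^{(k)}-\pv/2$, where the subscripts now index stages. By \eqref{eq:firm} and $|1-\mu|\le1$,
\begin{align*}
\tfrac12(\|\bv_k\|^2-\|\bv_{k-1}\|^2)\le\ip{\bv_k,\bv_k-\bv_{k-1}}
&\le\ip{\tfrac12\pv+\ev_k,\ \tfrac\mu2\pv+(1-\mu)\ev_{k-1}-\ev_k}\\
&\le\tfrac\mu4+\tfrac{1-\mu}2\ip{\pv,\ev_{k-1}-\ev_k}+\tfrac12(\|\ev_{k-1}\|^2-\|\ev_k\|^2).
\end{align*}
Sum over $k$, using $\ev_0=-\pv/2$, $\ev_K=\pv/2$ and $\|\bv_K\|^2=\beta'-1$. This gives $\beta'-1\le K\mu/2+\mu-1$. Letting $\beta'\to\beta$ proves the first claim. For the second, the move $[\beta,0]\to[1,\tau]$ is admissible, so Lemma~\ref{le:move} applies.
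\end{proof}

\section{Conclusions}
The depth that GAP-net and ADMM-net need is determined by one number, the effective compression ratio $\beta$. With proximal denoisers, GAP-net accumulates the measurement in quadrature and needs about $2\beta$ stages. The multiplier lets ADMM-net accumulate it linearly, and about $\sqrt\beta$ stages suffice, at the price of one extra stored frame.

These results concern what the architectures can represent. We have not shown that the optimal denoisers are cheap to evaluate or that training finds them. It also remains open whether the constant $\pi/2$ in Theorem~\ref{th:gen} can be lowered to $1$ for mask-independent denoisers and Gaussian masks; Theorem~\ref{th:flex} achieves this for finite alphabets.

\end{document}
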